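# Kidney Exchange on DAGs: Constant-Factor Approximation and Lower Bounds for Longer Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

In a kidney exchange, patients with incompatible donors trade kidneys along short cycles and along chains started by altruistic donors. Banik, Bhore, Dey and Sahu showed that maximizing the number of transplants remains intractable on directed acyclic graphs (DAGs), where the only source of difficulty is the cap $\ell$ on chain length. We ask how far this hardness can be strengthened.

It extends to a constant approximation factor and no further. For every fixed $\ell\ge2$, the problem on DAGs is NP-hard to approximate within an absolute constant greater than one. However, it has a polynomial-time $57$-approximation even when $\ell$ is part of the input, whereas general digraphs are hard within $n^{1-\varepsilon}$. We also let the algorithm use chains of length $L\ge\ell$ while competing with the optimum for cap $\ell$. For $\ell\ge4$, it is NP-hard on DAGs to avoid losing an $\Omega(\ell/L)$ fraction of that optimum. A randomized algorithm loses an expected $O(\ell^3\log^3L/L)$ fraction. For each fixed $\ell\ge4$, the lower bound is therefore tight up to a polylogarithmic factor.

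## 1 Introduction

Many patients who need a kidney have a willing donor who is medically incompatible with them. Kidney exchange pools such pairs so that each donor can give to somebody else's patient [20, 21]. The pool is a directed graph in which an arc from $u$ to $v$ means that the donor of $u$ can give to the patient of $v$.

Transplants are arranged in two ways. In a cycle, every pair gives to the next one, and cycles are kept short because their operations take place together [1]. A chain starts at an altruistic donor, who has no patient. Chains may be longer, but programs cap them too, since one failed transplant cancels all later ones [8]. The clearing problem is to choose disjoint cycles and chains that help as many patients as possible.

Banik, Bhore, Dey and Sahu [2] drew attention to the acyclic case. Without a cap, this case is a minimum-cost flow problem. With a cap, they show that it is NP-hard, and W[1]-hard parameterized by pathwidth.

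On general digraphs much more is true. Adding one universal altruist turns the longest path problem into kidney exchange. Hence, when the cap is part of the input, no $n^{1-\varepsilon}$-approximation exists unless P = NP [4]. We determine how much of this inapproximability survives on DAGs.

### 1.1 Our Contribution

An *$L$-packing* is a set of vertex-disjoint chains with at most $L$ arcs each. Its *value* is the number of patients it covers. We write $\mathrm{OPT}_L$ for the largest value of an $L$-packing.

| Cap allowed | Achievable fraction of $\mathrm{OPT}_\ell$ | NP-hard to exceed |
|---|---|---|
| $\ell$ | $1/57$ (Theorem 1) | $1-\Omega(1)$ for $\ell\ge2$ (Theorem 4) |
| $q^3\ell$ | $1-4/q$ (Theorem 1) | $1-\Omega(1/q^3)$ for $\ell\ge4$ (Theorem 3) |
| $L\ge\ell$ | $1-O(\ell^3\log^3L/L)$ in expectation (Theorem 2) | $1-\Omega(\ell/L)$ for $\ell\ge4$ (Theorem 3) |

*Table 1: Summary of results on DAGs.*

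Our first result limits every possible strengthening of the hardness in [2]. Unless P = NP, the inapproximability factor on DAGs cannot grow without bound, either with the cap or with the size of the graph.

**Theorem 1.** *Given a DAG instance and an integer $\ell\ge1$, one can compute in deterministic polynomial time an $\ell$-packing of value at least $\mathrm{OPT}_\ell/57$. Given also an integer $q\ge1$, one can compute a $q^3\ell$-packing of value at least $(1-4/q)\,\mathrm{OPT}_\ell$.*

The difficulty is that an optimal flow may put almost all patients on a few very long chains. After cutting a chain, we must connect its remainder to another altruist. This reroutes other chains and may join pieces that were separated earlier. We avoid the problem with two passes over a topological order. A backward pass places spare donors in the graph. A forward pass then cuts chains and repairs each cut by changing only later vertices.

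The theorem extends to the combined parameter studied in [2]. Here DFVS is the size of a minimum directed feedback vertex set, and $\ell_p,\ell_c$ are the caps on chains and cycles.

**Corollary 1.** *On general digraphs, Kidney Exchange has a $58$-approximation that runs in FPT time parameterized by $\mathrm{DFVS}+\ell_p+\ell_c$.*

Next, we ask how quickly the loss disappears when longer chains are permitted.

**Theorem 2.** *Given a DAG instance and integers $\ell\ge1$ and $L\ge2$, a randomized polynomial-time algorithm computes an $L$-packing of expected value at least $(1-O(\ell^3\log^3L/L))\,\mathrm{OPT}_\ell$.*

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all fixed integers $L\ge\ell\ge4$, given a DAG instance with $N$ patients, it is NP-hard to distinguish $\mathrm{OPT}_\ell=N$ from $\mathrm{OPT}_L\le(1-c\ell/L)N$.*

Thus, unless NP = RP, the smallest relative loss achievable in randomized polynomial time is $L^{-1+o(1)}$ for every fixed $\ell\ge4$. Finally, we find the cap at which hardness begins. The case $\ell=1$ is bipartite matching.

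**Theorem 4.** *There is an absolute constant $c'>0$ such that, for every fixed $\ell\ge2$, approximating $\mathrm{OPT}_\ell$ on DAGs within a factor $1+c'$ is NP-hard.*

### 1.2 Related Work

Maiti and Dey [15] proved that the problem is FPT in the number $t$ of patients helped. Faster algorithms followed [11, 22], including the deterministic $O^\star(6.855^t)$ algorithm of Tian and Xiao [22].

The closest work is [2], which also states NP-hardness on DAGs for an unspecified constant cap. That argument starts from 3-Partition with a constant target sum. Such instances have constantly many item sizes and are solvable in polynomial time, so the reduction gives hardness only when the cap is part of the input. Theorem 4 provides an independent proof of the constant-cap statement.

For cycles, constant-factor inapproximability is due to Biró, Manlove and Rizzi [3] and to Luo et al. [14]. The usual approximation algorithms go through set packing and have ratios linear in the cap [12]. We know of no earlier ratio independent of the cap for chains on DAGs. Related covering problems lack one of our two constraints: directed path partition lets paths start anywhere [7], and maximum coverage by $k$ paths does not cap their lengths [5].

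## 2 Preliminaries

**Definition 1 (Kidney Exchange).** The input is a loopless digraph $G=(V,A)$, a set $B\subseteq V$ of *altruists* with no entering arcs, and caps $\ell_p,\ell_c$. The other vertices are *patients*. The task is to cover as many patients as possible by vertex-disjoint cycles with at most $\ell_c$ arcs and paths from $B$ with at most $\ell_p$ arcs.

Except in Corollary 1, $G$ is a DAG, $\ell=\ell_p$, and $<$ is a fixed topological order. We write $X+v$ for $X\cup\{v\}$ and $X-v$ for $X\setminus\{v\}$.

### 2.1 Graph Theoretic Terminologies

A *system* $\mathcal P$ is a set of vertex-disjoint paths, where single vertices count as paths. Its first vertices form the set $S(\mathcal P)$, and its last vertices form $T(\mathcal P)$. For vertex weights $w$, let $w(\mathcal P)$ be the total weight of its vertices. A *packing* is a system with $S(\mathcal P)\subseteq B$.

A *linkage to $X$* is a packing with $T(\mathcal P)=X$. If one exists, $X$ is *linkable*. The linkable sets are the independent sets of a matroid [17], whose rank function we denote by $r$. By Menger's theorem, $r(Z)$ is the least size of a vertex set that meets all paths from $B$ to $Z$.

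**Definition 2.** A set $W$ of patients is *$d$-spread* if $|Z|\le d\cdot r(Z)$ for all $Z\subseteq W$.

For $U\subseteq V$, let $\partial U$ consist of the vertices of $U$ that are altruists or have an in-neighbor outside $U$. We use three facts.

* **(F1)** A path from $B$ that meets $U$ first does so in $\partial U$. Hence $r(U)\le|\partial U|$, and a packing with $\partial U\subseteq T(\mathcal P)$ meets $U$ exactly in $\partial U$.
* **(F2)** The function $U\mapsto|\partial U|$ is submodular. Indeed, it equals $|B\cup N^+[V\setminus U]|-|V\setminus U|$, where $N^+[\cdot]$ is the closed out-neighborhood.
* **(F3)** Let $\mathrm{sh}(X)$ be the set of vertices $v$ such that $X$ meets every path from $B$ to $v$. Then $\partial\,\mathrm{sh}(X)\subseteq X$.

Give each vertex $v$ two copies, $v^{\rm out}$ and $v^{\rm in}$. A system $\mathcal P$ defines a matching $M(\mathcal P)$. It has an edge $u^{\rm out}v^{\rm in}$ for every arc $uv$ of $\mathcal P$, and a *loop* $v^{\rm out}v^{\rm in}$ for every vertex $v$ outside $\mathcal P$. Because $G$ is acyclic, every matching made of such edges comes from a system. The unmatched in-copies correspond to $S(\mathcal P)$, and the unmatched out-copies to $T(\mathcal P)$. Consequently, all the uncapped optimal systems used below can be found by weighted bipartite matching.

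### 2.2 Exchange Lemmas

The next three lemmas are standard, and we prove them in the form we need. The first two are exchange properties familiar from valuated bimatroids [16]. The third is a variant of Pym's linkage theorem [19].

**Lemma 1.** *Let $\mathcal P,\mathcal Q$ be systems and let $u\in S(\mathcal P)\setminus S(\mathcal Q)$. One can compute systems $\mathcal P',\mathcal Q'$ with $w(\mathcal P')+w(\mathcal Q')=w(\mathcal P)+w(\mathcal Q)$ for all weights $w$. Their sets of first and last vertices arise by moving $u$ from $S(\mathcal P)$ to $S(\mathcal Q)$ and making exactly one further move:*

* *(a) a vertex of $S(\mathcal Q)\setminus S(\mathcal P)$ moves from $S(\mathcal Q)$ to $S(\mathcal P)$; or*
* *(b) a vertex of $T(\mathcal P)\setminus T(\mathcal Q)$ moves from $T(\mathcal P)$ to $T(\mathcal Q)$.*

*If all vertices of $\mathcal Q$ come after $u$, then $u$ is not on $\mathcal P'$, and the copies of all $v<u$ are matched in $M(\mathcal P')$ exactly as in $M(\mathcal P)$.*

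*Proof.* The component of $u^{\rm in}$ in $M(\mathcal P)\triangle M(\mathcal Q)$ is a path starting at $u^{\rm in}$. It leaves in-copies by edges of $M(\mathcal Q)$ and out-copies by edges of $M(\mathcal P)$. Swap its edges between the two matchings. The multiset of loops is preserved, and so is the total weight. We get (a) if the path ends at an in-copy, and (b) otherwise.

Suppose that $\mathcal Q$ lies after $u$. The first edge of the path is then the loop of $u$, which passes to $M(\mathcal P')$. An edge of $M(\mathcal Q)$ is a loop or leads to a vertex of $\mathcal Q$. An edge of $M(\mathcal P)$ is a loop or leads to a later vertex. So the path visits no copy of a vertex before $u$. ∎

For nonnegative weights $w$, define
$$f_w(X)=\max\{w(\mathcal P): S(\mathcal P)\subseteq X\},\qquad g_w(X)=\max\{w(\mathcal P): S(\mathcal P)\subseteq B,\ X\subseteq T(\mathcal P)\}.$$
Here $g_w(X)=-\infty$ if $X$ is not linkable.

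**Lemma 2.** *Let $\phi\in\{f_w,g_w\}$, $X\subseteq Y$ and $v\notin Y$. Then $\phi(Y+v)+\phi(X)\le\phi(Y)+\phi(X+v)$.*

*Proof.* We may assume that the left side is finite. Let $\mathcal P$ attain $\phi(Y+v)$ and let $\mathcal Q$ attain $\phi(X)$. It suffices to find systems of the same total weight that are feasible for $Y$ and for $X+v$.

For $f_w$, the pair $\mathcal P,\mathcal Q$ works unless $v\in S(\mathcal P)$. In that case apply Lemma 1 at $v$.

For $g_w$, the pair works unless $v\notin T(\mathcal Q)$. In that case apply Lemma 1 at $v$ in the reversed graph. In case (a), $\mathcal Q$ loses a last vertex outside $T(\mathcal P)\supseteq X$. In case (b), it gains a first vertex of $\mathcal P$, which is an altruist. Both outcomes are feasible. ∎

**Lemma 3.** *If $X$ is linkable and $\mathcal O$ is a packing, then some linkage to $X$ meets at most $|X|$ paths of $\mathcal O$.*

*Proof.* Choose a linkage to $X$ with the fewest arcs outside $\mathcal O$. Let $O\in\mathcal O$ meet it, first at the vertex $v$. If $v$ is not the altruist of $O$, then the linkage enters $v$ by an arc outside $\mathcal O$. Replacing its part before $v$ by that of $O$ contradicts our choice. So every path of $\mathcal O$ that meets the linkage contains one of the linkage's $|X|$ altruists. ∎

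## 3 A Constant-Factor Approximation on DAGs

The algorithm has three steps. First we find an uncapped packing that covers a large spread set. Then we choose vertices, called *reserves*, at which chains end with a donor to spare. Finally we cut the long chains and use the reserves for repairs.

### 3.1 Finding a Spread Set

For a set $F$ of patients and an integer $d\ge1$, put
$$h_F(Y)=d\,|\partial Y|+|F\setminus Y|\qquad(Y\subseteq V).$$
This function is submodular by (F2).

**Lemma 4.** *In polynomial time one can find a $d$-spread set $W\subseteq F$ and a minimizer $Y$ of $h_F$ such that $|W|=h_F(Y)$.*

*Proof.* Compute a maximum integral flow from $B$ in which every vertex has capacity $d$ and every vertex of $F$ may absorb one of the units passing through it. Let $W$ be the set of absorbing vertices. For $Z\subseteq W$, the $|Z|$ units sent to $Z$ pass through some set of $r(Z)$ vertices. So $W$ is $d$-spread. By (F1), this gives $|W|\le h_F(Y')$ for every $Y'$.

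A minimum cut consists of sets $X\subseteq V$ and $F'\subseteq F$ with $F\setminus F'\subseteq\mathrm{sh}(X)$ and $d|X|+|F'|=|W|$. By (F3), the set $Y=\mathrm{sh}(X)$ has $h_F(Y)\le|W|$. ∎

**Lemma 5.** *For any integer $d\ge1$, one can compute in polynomial time a set $U$, a system $\mathcal I$ in $G[U]$ with $S(\mathcal I)=\partial U$, and a packing $\mathcal F$ with the following properties. Let $F$ be the set of patients on $\mathcal F$ or $\mathcal I$.*

1. *$\mathcal F$ has maximum value among packings whose last vertices include $\partial U$.*
2. *$U$ minimizes $h_F$.*
3. *$|F\setminus U|\ge\mathrm{OPT}_\ell-\ell\,|\partial U|$.*

*Joining $\mathcal F$ and $\mathcal I$ at $\partial U$ gives a packing that covers $F$.*

*Proof.* Start with $U$ and $\mathcal I$ empty. We maintain that $\partial U$ is linkable and that the patient set $I$ of $\mathcal I$ satisfies
$$d\,|\partial U|\le d\,|\partial Y|+|I\setminus Y|\qquad\text{for all }Y\subseteq U.\tag{1}$$

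In each round, compute $\mathcal F$ as in property 1. By (F1), it can be joined to $\mathcal I$, and $F\cap U=I$. So (1) says that $U$ minimizes $h_F$ among its own subsets. Let $Y$ be a global minimizer of $h_F$. Then
$$h_F(Y\cup U)\le h_F(Y)+h_F(U)-h_F(Y\cap U)\le h_F(Y),$$
so $U'=Y\cup U$ is also a global minimizer. If $U'=U$, stop.

Otherwise replace $U$ by $U'$. The set $\partial U'$ is linkable. If it were not, a smaller set $X$ would meet all paths from $B$ to $U'$, and $\mathrm{sh}(X)\supseteq U'$ would have a smaller value of $h_F$.

To obtain the new $\mathcal I$, restrict the joined packing to $U'$ and delete the arcs entering $\partial U'$. Then add the uncovered vertices of $\partial U'$ as one-vertex paths. The new $I$ contains $F\cap U'$, so (1) follows from the minimality of $h_F(U')$. Since $U$ grows, there are at most $|V|+1$ rounds.

For property 3, apply Lemma 3 to $\partial U$ and an optimal $\ell$-packing. The linkage and the chains that it avoids form a packing eligible in property 1. Those chains cover at least $\mathrm{OPT}_\ell-\ell|\partial U|$ patients outside $U$. All eligible packings cover the same vertices of $U$, so property 3 follows. ∎

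Taking $d=\ell$ in Lemmas 5 and 4 gives an $\ell$-spread set $W$, covered by a packing, with
$$|W|=h_F(U)\ge\mathrm{OPT}_\ell.\tag{2}$$

### 3.2 Placing Reserves

In this subsection and the next, $W$ is any $d$-spread set covered by a packing. Fix positive integers $\theta\ge d$, $C$ and $L$. For $K\subseteq V$, let $K_{>v}$ be the set of its members that come after $v$.

**Lemma 6.** *In polynomial time one can compute weights $w:V\to\{0,1\}$ that vanish outside $W$, a set $K\subseteq W$, and a packing $\mathcal P_0$ with $K\subseteq T(\mathcal P_0)$, such that*

1. *$\mu(v):=f_w(K_{>v}+v)-f_w(K_{>v})\le C$ for every vertex $v$;*
2. *$w(\mathcal P_0)\ge(1-d/\theta-\theta/C)\,|W|$.*

*Proof.* Initially $w$ is the indicator function of $W$, and $K=Z=\emptyset$. Let $g$ denote $g_w$ for these initial weights throughout the proof. Then $g(\emptyset)=|W|$.

Scan the vertices in decreasing order. If the current vertex $v$ has $\mu(v)<C$, do nothing. Otherwise:

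* if $g(K+v)\ge g(K)-\theta$, add $v$ to $K$;
* if not, add $v$ to $Z$ and set $w(v)=0$.

The quantity $\mu(v)$ depends only on $v$ and later vertices, so it is final once $v$ has been treated.

We show by induction that $\mu(v)=C$ for $v\in K$, and that $\mu(v)\le C-1$ for every other treated vertex. Take a system attaining $f_w(K_{>v}+v)$ and delete $v$ from it. The first vertices of the result lie in $K_{>v}$, apart from at most one vertex $v'>v$ outside $K$. By Lemma 2, this extra first vertex adds at most $\mu(v')\le C-1$ to $f_w(K_{>v})$. Hence, for either value of $w(v)$,
$$\mu(v)\le w(v)+C-1.$$
So we act on $v$ only if $v\in W$ and $\mu(v)=C$, and setting $w(v)=0$ brings $\mu(v)$ below $C$. This proves the claim and property 1. Telescoping gives
$$C|K|=f_w(K)\le|W|.$$

By construction, $K$ is linkable and $g(K)\ge|W|-\theta|K|$. By Lemma 2, every $z\in Z$ satisfies $g(K+z)<g(K)-\theta$ for the final $K$.

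Since $r(Z)\ge|Z|/d$, matroid augmentation gives a set $Y\subseteq Z$ with $K\cup Y$ linkable and $|Y|\ge|Z|/d-|K|$. Lemma 2 then yields $0\le g(K\cup Y)\le g(K)-\theta|Y|$. Therefore
$$|Z|\le d|K|+\frac d\theta\,g(K).$$
Let $\mathcal P_0$ attain $g(K)$. Then
$$w(\mathcal P_0)\ge g(K)-|Z|\ge\Big(1-\frac d\theta\Big)\big(|W|-\theta|K|\big)-d|K|=\Big(1-\frac d\theta\Big)|W|-\theta|K|.$$
Property 2 follows from $|K|\le|W|/C$. ∎

### 3.3 Cutting the Long Chains

**Lemma 7.** *In polynomial time one can compute an $L$-packing of value at least*
$$\frac{1-d/\theta-\theta/C}{1+2C/L}\,|W|.$$

*Proof.* Start from $\mathcal P=\mathcal P_0$ and scan the patients in increasing order. At the patient $u$, perform the following two steps.

1. **Cut.** If $u$ lies on a path of $\mathcal P$ with exactly $L+1$ arcs before it, delete the arc entering $u$.
2. **Switch.** If now $u\in S(\mathcal P)$, let $\mathcal Q$ attain $f_w(K_{>u})$. Replace $\mathcal P$ by the system $\mathcal P'$ of Lemma 1.

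*Feasibility.* The system $\mathcal Q$ lies after $u$. So a switch removes $u$ from $\mathcal P$ and changes nothing at earlier vertices. By induction, once $u$ has been scanned, no patient up to $u$ is a first vertex, and none has more than $L$ arcs before it. The final system is therefore an $L$-packing. Denote its value by $a$.

*Number of cuts.* Let $m$ be the number of cuts. Each cut leaves a chain of exactly $L$ arcs, which is never changed again. Thus $m\le a/L$.

*Cost of a switch.* We have $S(\mathcal Q')\subseteq K_{>u}+u$, so $w(\mathcal Q')\le w(\mathcal Q)+C$ by Lemma 6. Hence $w(\mathcal P')\ge w(\mathcal P)-C$.

*Number of switches.* The number of patients in $S(\mathcal P)$ is zero at the beginning and at the end. A cut raises it by one. A switch of type (a) preserves it, replacing $u$ by a member of $K$. A switch of type (b) lowers it by one. So there are exactly $m$ switches of type (b).

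Now consider a switch at a vertex $u$ where no cut was made. Then $u$ became a first vertex through a switch of type (a), so $u\in K\subseteq T(\mathcal P_0)$. After the switch at $u$, this vertex is no longer in $T(\mathcal P)$. Only switches of type (b) remove vertices from $T(\mathcal P)$, and each removes exactly one. So there are at most $m$ such vertices $u$, and at most $2m$ switches in all.

It follows that $a\ge w(\mathcal P_0)-2Cm\ge w(\mathcal P_0)-2Ca/L$. Lemma 6 completes the proof. ∎

### 3.4 Ratio and Run Time Analysis

*Proof of Theorem 1.* Apply Lemma 7 to the set $W$ in (2), with $d=\ell$. The choice $(\theta,C,L)=(3\ell,9\ell,\ell)$ gives the factor $\frac{1/3}{19}=\frac1{57}$. The choice $(q\ell,q^2\ell,q^3\ell)$ gives $\frac{1-2/q}{1+2/q}\ge1-\frac4q$. Each of the three steps solves $O(|V|)$ flow or matching problems. ∎

*Proof of Corollary 1.* Compute a minimum directed feedback vertex set, of size $k$, in FPT time [6]. Let $\ell=\max\{\ell_p,\ell_c\}$.

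Deciding whether $t$ patients can be helped is FPT in $t$ [15], and a solution can be recovered by deleting arcs one at a time. So we can test whether the optimum $\mathrm{OPT}$ is below $58k\ell$, and solve the instance exactly if it is.

Otherwise delete the feedback vertex set. This destroys at most $k$ cycles or chains of an optimal solution. The remaining DAG has optimum at least $\mathrm{OPT}-k\ell\ge\frac{57}{58}\mathrm{OPT}$, and Theorem 1 applies. ∎

## 4 A Smaller Loss with Longer Chains

In this section we prove Theorem 2. We split the graph with Lemma 5 and handle the part inside $U$ by Lemma 7. Outside $U$, we find short, disjoint ways of ending chains and apply them at random. The parameters are
$$d=58\ell,\qquad \lambda=2d+2,\qquad D=\lceil2\lambda\ln L\rceil+1,$$
$$k=\lfloor L/2\rfloor,\qquad s=\Big\lfloor\frac{k}{4\lambda D}\Big\rfloor,\qquad p=\frac{\lceil\ln L\rceil}{s-1}.$$
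The theorem is trivial unless $L$ exceeds a large constant times $\ell^3\log^3L$. So we may assume $d\le L/2$, $s\ge2$ and $2Dp\le1$. Note that $2Dp=O(\ell^3\log^3L/L)$.

Take $U,\mathcal I,\mathcal F,F$ from Lemma 5. Put $X=\partial U$ and $R=F\setminus U$. Add all unused altruists to $\mathcal F$ as one-vertex paths.

### 4.1 Inside $U$

Consider $G[U]$ without the arcs entering $X$, and regard $X$ as its set of altruists. Every $Y\subseteq U$ has the same $\partial Y$ in this instance as in $G$.

Apply Lemma 4 in this instance to the vertices of $\mathcal I$ outside $X$. By (1), we obtain a $d$-spread set of size at least $(d-1)|X|\ge57\ell|X|$, and $\mathcal I$ covers it. Lemma 7 with parameters $(3d,9d,d)$ now gives disjoint paths in $U$ that start in $X$ and have at most $d$ arcs each. Call them *tails*. They cover some number $\tau\ge\ell|X|$ of patients outside $X$. By Lemma 5,
$$|R|+\tau\ge\mathrm{OPT}_\ell.\tag{3}$$

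### 4.2 Routes Outside $U$

Let $V_0=V\setminus U$, and call the vertices of $E=T(\mathcal F)\setminus X$ *exits*. For $u\in V_0\setminus E$, let $\sigma(u)$ be the successor of $u$ in $\mathcal F$, or $u$ itself if $u$ is not on $\mathcal F$. The map $\sigma$ is injective, and its values are patients in $V_0\cup X$.

Define a digraph $H$ on $V_0$. It has an arc from $u\notin E$ to $u'\ne u$ whenever $u'=\sigma(u)$ or $u'$ is an in-neighbor of $\sigma(u)$ in $G$.

**Lemma 8.** *Let $Y\subseteq V_0\setminus E$, and let $\Gamma$ be the set of out-neighbors of $Y$ in $H$ that lie outside $Y$. Then $|R\cap Y|\le d\,|\Gamma|$.*

*Proof.* Put $Y'=U\cup Y\cup\Gamma$. Every vertex of $\sigma(Y)$ is a patient in $X\cup Y\cup\Gamma$ whose in-neighbors all lie in $Y'$. Thus $\partial Y'\subseteq(X\cup Y\cup\Gamma)\setminus\sigma(Y)$, and so $|\partial Y'|\le|X|+|\Gamma|$. The claim follows from $h_F(Y')\ge h_F(U)$. ∎

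A *route* is a path $u_0,\dots,u_e$ in $H$ from a vertex of $R$ to an exit, where $e=0$ is allowed. Its patients are its *sites*. To *shift the route from $u_j$*, replace the edge $u_i^{\rm out}\sigma(u_i)^{\rm in}$ of $M(\mathcal F)$ by $u_{i+1}^{\rm out}\sigma(u_i)^{\rm in}$ for all $j\le i<e$.

The result is a packing in which $u_j$ and all vertices of $X$ are last vertices. Only vertices of the route can change their successor, or join or leave the packing. Vertex-disjoint routes can be shifted independently.

Shifting from $u_0$ covers every site of the route outside $R$, and it can lose only sites in $R$. Since $\mathcal F$ has maximum value, we conclude:
$$\text{at least half of the sites of any route lie in }R.\tag{4}$$

On each path of $\mathcal F$, divide the vertices of $R$ into *blocks* of $\lambda$ consecutive vertices, leaving fewer than $\lambda$ at the end. The next proof is a ball-growing argument in the spirit of [13].

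**Lemma 9.** *In polynomial time one can find vertex-disjoint routes, each with at most $2D$ sites, such that the blocks meeting no route contain at most $|R|/L^2$ vertices in total.*

*Proof.* Replace each vertex $v$ of $H$ by an arc $v^-v^+$ of capacity one. Its cost is one if $v\in R$ and zero otherwise. Join $v^+$ to a sink for every exit $v$. Give each block a node with unit supply, with arcs to $v^-$ for all its vertices $v$ and an arc of cost $D$ directly to the sink. All other costs are zero, and all other capacities are infinite.

Take an integral minimum-cost flow without cycles. The units that do not go directly to the sink follow vertex-disjoint routes. By optimality each route costs at most $D$, so it has at most $2D$ sites by (4).

By flow duality there are integer potentials $\pi$, zero at the sink, with two properties for every arc $xy$ of cost $\gamma$:

* if the arc is unsaturated, then $\pi(x)\le\gamma+\pi(y)$;
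* if it carries flow, then $\pi(x)\ge\gamma+\pi(y)$.

For $j\ge1$, put
$$n_j=|\{v\in R:\pi(v^-)\ge j\}|,\quad Y_j=\{v:\pi(v^+)\ge j\},\quad J_j=\{v:\pi(v^-)\ge j>\pi(v^+)\}.$$
The set $Y_j$ contains no exit, and its out-neighbors outside $Y_j$ lie in $J_j$. Lemma 8 gives $n_j\le|R\cap Y_j|+|J_j|\le(d+1)|J_j|$, that is, $|J_j|\ge2n_j/\lambda$.

We now bound $|J_j|$ from above. A vertex $v\in J_j$ on no route must lie in $R$ and have $\pi(v^-)=j$. There are at most $n_j-n_{j+1}$ such vertices.

The potential does not increase along a route, so a route contains at most one vertex of $J_j$. If it contains one, its block node has potential at least $j$, and all $\lambda$ vertices of that block are counted in $n_j$. There are therefore at most $n_j/\lambda$ such routes.

Together these bounds give $n_{j+1}\le(1-1/\lambda)\,n_j$, and hence $n_D\le|R|/L^2$. A block meeting no route sends its unit directly to the sink. Its node then has potential $D$, so all its vertices are counted in $n_D$. ∎

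### 4.3 Random Shifts

*Proof of Theorem 2.* Independently for each route of Lemma 9, select at most one site, so that every site is selected with probability exactly $p$. Shift each route from its selected site, if it has one, and call the resulting packing $\mathcal F'$. Truncate every path of $\mathcal F'$ to its first $k$ arcs. Then append the tails to the paths that still end in $X$. Since $k+d\le L$, we obtain an $L$-packing.

We bound how many of the $|R|+\tau$ patients in (3) are lost. A route is shifted with probability at most $2Dp$. So the shifts lose at most $2Dp|R|$ patients in expectation.

Call a patient $v$ *long* if $\mathcal F'$ has a subpath that starts at $v$ and consists of $k$ patients of $V_0$. A path with $k+x$ arcs, where $x\ge1$, contains at least $x$ long patients. Truncating it loses $x$ patients and at most one tail. So truncation loses at most $d+1$ patients for each long patient.

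Call a block *bad* if it meets no route. At most $k|R|/L^2\le|R|/L$ long patients have a subpath that meets a bad block.

Now fix a patient $v$, and suppose that it is long and that its subpath avoids the bad blocks. Any $2\lambda$ consecutive vertices of the subpath include a site. Otherwise they would be consecutive vertices of $R$ in $\mathcal F$ and would contain a bad block. So the subpath contains at least $\lfloor k/(2\lambda)\rfloor$ sites and meets at least $s$ routes.

Follow $\mathcal F'$ from $v$, revealing the random choice of a route only when we first reach one of its sites. Given everything revealed so far, that site is the selected one with probability $p$, in which case the path ends there. Hence the event supposed for $v$ has probability at most $(1-p)^{s-1}\le1/L$.

Every long patient lies in $R$ or is a site, so by (4) there are at most $2|R|$ candidates. The expected number of long patients is thus at most $3|R|/L$. The total expected loss is at most
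$$\Big(2Dp+\frac{3(d+1)}L\Big)|R|=O\Big(\frac{\ell^3\log^3L}{L}\Big)(|R|+\tau).$$
The theorem follows from (3). ∎

## 5 Hardness of Approximation on DAGs

### 5.1 Reduction from 3-SAT

We use the following form of the PCP theorem.

**Proposition 1 (Feige [9]).** *There is a constant $\delta>0$ for which the following is NP-hard. The input is a CNF formula with three distinct variables in each clause and exactly five occurrences of each variable. The task is to distinguish satisfiable formulas from those in which every assignment falsifies at least a $\delta$ fraction of the clauses.*

Each clause becomes a path that is too long to be one chain, and a true literal allows this path to be broken at every third arc. The breaks belonging to one literal are coupled, much as in the classical variable gadget for 3-Dimensional Matching [10]. We first treat $\ell=4$.

**Construction.** Let the formula have $m$ clauses. For each clause, create a *line*: a path with $3L$ arcs from a new altruist through $3L$ new patients. Label its arcs cyclically with the three literals of the clause.

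For each literal, list the arcs labeled with it as $u_1v_1,\dots,u_kv_k$, where possibly $k=0$. Create altruists $a_0,\dots,a_k$ and patients $z_0,\dots,z_k$. Add the arcs
$$a_jz_j\quad(0\le j\le k),\qquad a_jv_j\ \text{ and }\ u_jz_{j-1}\quad(1\le j\le k).$$
Finally, for each variable $x$, identify the last $z$-vertex of $x$ with the last $z$-vertex of $\bar x$. Call this vertex $z^x$.

The graph is acyclic, because every $a$-vertex is a source and every $z$-vertex is a sink. It has $N=6Lm+3m/5\le7Lm$ patients.

**Lemma 10.** *If the formula is satisfiable, then $\mathrm{OPT}_4=N$. If some $L$-packing misses $b$ patients, then some assignment falsifies at most $5b$ clauses.*

*Proof.* **(Completeness).** Fix a satisfying assignment. For each true literal, use all arcs $a_jv_j$ and $u_jz_{j-1}$. For each false literal, use all arcs $u_jv_j$ and $a_jz_j$.

Every patient has exactly one entering arc, with $z^x$ served by the false literal of $x$. Every vertex has at most one leaving arc. So these arcs form a packing that covers all patients. Among any three consecutive arcs of a line, at least one is unused. A chain therefore contains at most three line patients and at most one $z$-vertex.

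**(Soundness).** Assign the patients $v_j$ and $z_j$ of each literal to its variable. This partitions the patients. Call a variable *intact* if all its patients are covered. At most $b$ variables are not intact. Call a literal *active* if the packing uses one of its arcs $a_jv_j$.

Suppose that a literal of an intact variable $x$ is active through the arc $a_jv_j$. If $j<k$, then $z_j$ must be served by $u_{j+1}$, and so $v_{j+1}$ must be served by $a_{j+1}$. By induction, the packing uses $a_kv_k$. The only in-neighbors of $z^x$ are the last altruists of the two literals. Since $z^x$ is covered, at most one literal of $x$ is active. We can thus choose an assignment that makes all active literals of intact variables true.

Consider a clause whose three variables are intact. All $3L$ patients of its line are covered, and they cannot lie on a single chain. So one of them is served by an $a$-vertex, and the clause is satisfied. At most $5b$ clauses contain a variable that is not intact. ∎

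*Proof of Theorem 3.* In a no-instance, every $L$-packing misses at least $\delta m/5\ge\delta N/(35L)$ patients. This settles $\ell=4$.

For general $\ell\ge4$, put $\rho=\lfloor\ell/4\rfloor\ge\ell/8$ and $L'=\lceil L/\rho\rceil\le2L/\rho$. Build the instance above for $L'$, and replace each patient by a path of $\rho$ patients. In a yes-instance, chains of length at most $4\rho\le\ell$ cover all patients.

A chain of length at most $L$ enters at most $L'$ of the new paths. So an $L$-packing induces an $L'$-packing of the original graph. In a no-instance, it therefore misses entirely at least a $\delta/(35L')\ge\delta\ell/(560L)$ fraction of the new paths. The reduction runs in polynomial time, and we may take $c=\delta/560$. ∎

By Markov's inequality, a randomized polynomial-time algorithm with expected relative loss at most $c\ell/(2L)$ would recognize yes-instances with probability at least $1/2$. It would therefore imply NP = RP.

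### 5.2 Reduction from 3-Dimensional Matching

*Proof of Theorem 4.* For $\ell\ge4$, use Theorem 3 with $L=\ell$. For the two remaining caps, we reduce from 3-Dimensional Matching with $n$ elements in each of the three classes and $m=O(n)$ triples. Let $\nu$ be the size of a maximum matching. For some constant $\delta'>0$, it is NP-hard to distinguish $\nu=n$ from $\nu\le(1-\delta')n$ [18].

**Construction.** Elements of the first class become altruists, and all other elements become patients. For each triple $(\alpha,\beta,\gamma)$, add a gadget with an altruist $a$ and patients $y,y'$. Its arcs are $ay$, $yy'$, $y\beta$, $\alpha y'$ and $y'\gamma$. The graph is acyclic.

Let $\ell=2$. If $\nu=n$, use the chains $ay\beta$ and $\alpha y'\gamma$ for the triples of a perfect matching, and $ayy'$ for all other triples. This packing has value $2m+2n$.

Conversely, the chains through a gadget cover at most two patients unless the chain of $\alpha$ enters it, which happens for at most $n$ gadgets. In that case they cover at most four patients, with equality only for the chains $ay\beta$ and $\alpha y'\gamma$. The triples with equality form a matching. Hence $\mathrm{OPT}_2\le2m+n+\nu$, which gives a constant gap because $m=O(n)$.

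For $\ell=3$, turn every altruist into a patient served by a new private altruist. The new $\mathrm{OPT}_3$ equals the old $\mathrm{OPT}_2$ plus $m+n$, so a constant gap remains. ∎

## 6 Conclusion

On DAGs, Kidney Exchange has no polynomial-time approximation scheme for any fixed cap of at least two, unless P = NP. It nevertheless has an approximation ratio independent of the cap. When chains of length $L$ are allowed, the unavoidable loss against any fixed cap $\ell\ge4$ is $L^{-1+o(1)}$, unless NP = RP.

Several questions remain. We have not optimized the ratio $57$, and the best constant is unknown. When $\ell$ grows with $L$, our bounds on the loss do not match: in terms of $\ell/L$ alone, they are $\Omega(\ell/L)$ and $O((\ell/L)^{1/3})$. Finally, our algorithms count patients, and it would be interesting to extend them to weighted transplants.
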